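# How Many Rollouts Does Hankel Nuclear Norm Regularization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel nuclear norm regularization can identify a system of order $R$ from far fewer outputs than the length $N$ of its impulse response. The guarantee of Sun, Oymak and Fazel uses a separate rollout for every output, and they proposed extending it to a single trajectory. We show that no input permits this extension, and we determine the tradeoff between rollouts and outputs.

Suppose that each of $k\le R\log(N/R)$ rollouts contributes a run of consecutive outputs. With the best possible inputs, the number of outputs needed to recover every stable single-input system of order $R\ge4$ is $N\exp(-\Theta(k/R))$. Thus one rollout saves only a $\Theta(1/R)$ fraction of the samples that least squares needs. We also prove a lower bound for random inputs and a fixed multi-input system. Finally, we show that with few rollouts and few samples, every estimator amplifies noise by a factor exponential in $R/k$.

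## 1 Introduction

Consider a linear system with $p$ inputs, one output and impulse response
$$h_t=CA^tB,\qquad A\in\mathbb R^{R\times R},\qquad t\ge0 .$$
We wish to estimate its first $N=2n-1$ terms. The Hankel matrix $\mathcal H(h)=(h_{i+j})_{0\le i,j<n}$ has rank at most $R$, so one may hope to do this from about $pR$ outputs instead of $pN$.

**Algorithm.** Given an input matrix $U$ and outputs $y$, the regularized estimator is
$$\hat h\in\arg\min_{h'}\ \tfrac12\|Uh'-y\|_2^2+\lambda\|\mathcal H(h')\|_*.\tag{HNN}$$
Sun, Oymak and Fazel [1], building on [2], show that $O(pR\log^2n)$ outputs suffice when the inputs are suitably shaped Gaussians. They also show that shaping matters: with i.i.d. inputs, a first-order system can require $\Omega(n^{1/3})$ outputs.

**Performance criteria.** In these results the system is restarted after each recorded output, so the number of rollouts $k$ equals the number of samples $T$. The experiments of [1] instead record $T$ consecutive outputs of one rollout, and the analysis of that model is left as a future direction. We treat $k$ and $T$ as separate resources and ask which pairs $(k,T)$ are feasible when the inputs are chosen freely.

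## 2 Contributions

- **The rollout–sample tradeoff (Sec. 4.1).** For single-input systems, the optimal sample size is $N\exp(-\Theta(k/R))$. The lower bound holds for all input sequences and is matched by a construction. One rollout requires $\Omega(N)$ outputs already at order four.
- **Random inputs and a fixed system (Sec. 4.2).** The guarantee in [1] concerns one system at a time. Even a guarantee of this kind needs $\Omega(pR)$ rollouts or $\Omega(pn)$ outputs, once $R$ exceeds a constant.
- **Arbitrary estimators (Sec. 5).** With inputs of bounded power, the minimax squared error exceeds the parametric rate by a factor $(N/T)^{\Omega(R/k)}$ when $k\ll R$ and $T\ll N$.

### 2.1 Prior Art

The closest result is the $\Omega(n^{1/3})$ bound of [1], which concerns one input distribution and $k=T$. Single-trajectory guarantees for least squares and low-rank approximation [3, 4] use trajectories longer than the estimated response. Refs. [5, 6] study when the nuclear norm completes a Hankel matrix from its initial entries, which corresponds to an impulse input. Ref. [7] shows that estimating poles can be severely ill-conditioned. Our noise bound concerns the impulse response and holds even when the poles are known.

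Random Toeplitz measurements recover vectors that are sparse in time [8], whereas our hard responses are sparse in frequency. The difficulty of resolving clustered frequencies from consecutive samples is classical [9], and multiple illumination patterns are studied as a remedy in [10]. Ref. [11] shows that sampling whole lines of a two-dimensional Fourier transform can require a number of lines proportional to the sparsity. We know of no earlier tradeoff between the number of Toeplitz blocks and their total size that is optimized over all inputs.

Our proofs use several known ideas:

- Lemma 1 expresses the small displacement rank of Toeplitz matrices [12].
- The packing step in Appendix B.1 follows the Gelfand width argument of [13].
- The upper bound uses the Kashin–Garnaev–Gluskin theorem [14], a Kronecker design as in [15], a block norm inequality of the type in [16], and a dyadic decomposition modeled on Peller's [17].
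- Leaving a short gap unobserved is in the spirit of Logan's phenomenon [18].

Section 3 defines the model, and Sections 4 and 5 state the results. The proofs are in the appendices.

## 3 Problem Setup

Let $\mathcal S_R$ be the set of responses $(CA^tB)_{0\le t<N}$ with $A\in\mathbb R^{R\times R}$ of spectral radius less than one. Write $\nu(h)=\|\mathcal H(h)\|_*$. We write $\mathcal H_M$ for the Hankel map of size $M$. Logarithms are natural.

**Data acquisition.** A *rollout with $\ell$ samples* is an input $u_0,\dots,u_{N+\ell-2}\in\mathbb R^p$ together with the measurements
$$y_j(h)=\sum_{t=0}^{N-1}\langle h_t,u_{N-1+j-t}\rangle,\qquad 0\le j<\ell. \tag{1}$$
For $p=1$, this is an arbitrary $\ell\times N$ Toeplitz matrix. A *$(k,T)$-design* $U$ stacks at most $k$ rollouts with at most $T$ samples in total. The two models of [1] are $k=T$ and $k=1$.

What $k$ counts is runs of consecutive outputs, whether or not the system is restarted between them. If outputs are recorded at arbitrary times within $k$ windows, our lower bounds apply with $T$ equal to the total length of the windows.

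**Recovery.** We call $h$ *attainable* if
$$\nu(h)\le\nu(h+v)\quad\text{for all }v\in\ker U,$$
and *recovered* if the inequality is strict for $v\ne0$. Recovery means that $h$ is the unique solution of the noiseless program $\min\{\nu(h'):Uh'=Uh\}$.

The attainable set is closed, and it contains every solution of (HNN) for every $\lambda>0$ and every $y$. A response that is not attainable therefore stays at a positive distance from everything (HNN) can return. In particular, our lower bounds for (HNN) are unaffected by tuning, noise, or the error from truncating the impulse response.

For $p=1$, let $T^*(n,R,k)$ be the least $T$ such that some $(k,T)$-design recovers all of $\mathcal S_R$.

**Table 1.** Noiseless sample complexity for $p=1$. The results of [1] concern a fixed system.

| Method | Inputs | Rollouts | Samples |
|---|---|---|---|
| Least squares | generic | $1$ | $N$ |
| Nuclear norm [1] | shaped Gaussian | $T$ | $O(R\log^2n)$ |
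| Nuclear norm [1] | i.i.d. Gaussian | $T$ | $\Omega(n^{1/3})$ |
| Nuclear norm, Thm. 1 | optimal | $1$ | $N-\Theta(N/R)$ |
| Nuclear norm, Thm. 1 | optimal | $k$ | $Ne^{-\Theta(k/R)}$ |

## 4 Hankel Nuclear Norm Regularization with Few Rollouts

### 4.1 The tradeoff between rollouts and samples

**Theorem 1.** *There are absolute constants $c_*,C_*>0$ such that, for $4\le R\le c_*n$ and $1\le k\le R\log(N/R)$,*
$$Ne^{-C_*k/R}\ \le\ T^*(n,R,k)\ \le\ Ne^{-c_*k/R}.$$
*The lower bound holds for every $k\ge1$, even if the responses in $\mathcal S_R$ are only required to be attainable. The design in the upper bound recovers every $h$ with $\operatorname{rank}\mathcal H(h)\le R$.*

For $k\le R$, the theorem says that $N-T^*=\Theta(kN/R)$. Each rollout saves a $\Theta(1/R)$ fraction of the samples. More generally, reducing the sample size by a factor $K$, where $2\le K\le(N/R)^{c_*/2}$, takes $\Theta(R\log K)$ rollouts.

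The lower bound rests on one observation. Shifting a design by one time step creates at most $k+2$ new linear measurements. Hence $\ker U$ contains vectors that stay in $\ker U$ under every filter of length about $(N-T)/k$. Such a filter can isolate a narrow frequency band, and a narrow-band sequence is close to a low-order response.

### 4.2 Lower bound for random inputs

In Theorem 1 the hard system may depend on the input. The next result removes this dependence.

**Theorem 2.** *Let $p\ge1$, $R\le n/2$ and $T\le pn/32$. For every probability distribution on $(k,T)$-designs, there is a fixed $h\in\mathcal S_R$ such that*
$$\mathbb P(h\text{ is attainable})\le 2^{\,1-\frac{pR}{34(k+2p)}}.$$

Success probability $1/2$ for each system thus requires $k\ge p(R/68-2)$. The $O(pR\log^2n)$ rollouts of [1] cannot be reduced by more than logarithmic factors, even if as many as $pn/32$ outputs are recorded.

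## 5 Lower Bound for Every Estimator

A nonconvex method may succeed on noiseless data where (HNN) fails. With few rollouts, however, no method is robust to noise.

**Theorem 3.** *Let $p=1$, $12k\le R\le N$ and $d=\lfloor R/(12k)\rfloor$. Let $U$ be a random $(k,T)$-design with fixed rollout lengths and $\mathbb Eu_t^2\le1$ for every input entry. Let $y=Uh+z$, where $z\sim\mathcal N(0,\sigma^2I)$ is independent of $U$. Then every estimator $\hat h(U,y)$ satisfies*
$$\sup_{h\in\mathcal S_R}\mathbb E\|\hat h-h\|_2^2\ \ge\ \frac{\sigma^2R}{16T}\left(\frac{N}{103\,T}\right)^{2d}.$$

For example, if $T\le\sqrt N$ and $R/k\to\infty$, the loss relative to the parametric rate $\sigma^2R/T$ is superpolynomial in $N$.

## 6 Future directions

Our constants are large, so the results do not contradict the benefits observed at small $n$ in [1]. It would be useful to find the best constants and to extend the lower bound of Theorem 1 to orders two and three.

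The hard systems have poles close to the unit circle, and we have not quantified the effect of a prescribed stability margin. The upper bound of Theorem 1 and Theorem 3 are stated in the regression model (1), without truncation error. Adaptive inputs are not covered.

## A Shifts and Periodic Responses

For a sequence $x$ on $\mathbb Z$, the expressions $Ux$ and $\nu(x)$ refer to its restriction to $\{0,\dots,N-1\}$. Let $(Sx)_t=x_{t+1}$.

**Lemma 1.** *Let $U$ be a $(k,T)$-design. As $s$ ranges over $m+1$ consecutive integers, the coordinates of $US^sx$ span a space of at most $T+(k+2p)m$ linear functionals of $x$.*

*Proof.* In a rollout with $\ell$ samples, (1) gives
$$y_j(Sx)=y_{j+1}(x)-\langle x_0,u_{N+j}\rangle+\langle x_N,u_j\rangle,\qquad j\le\ell-2.$$
So the coordinates of $USx$ lie in the span of those of $Ux$, the $2p$ coordinates of $x_0$ and $x_N$, and one further functional per rollout. Apply this to $S^sx$ for successive $s$. ∎

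**Periodic responses.** Write a real $P$-periodic sequence as $x_t=\sum_{q\in\mathbb Z_P}\hat x_qe^{2\pi\mathrm iqt/P}$. If at most $R$ coefficients are nonzero, then $(\rho^tx_t)\in\mathcal S_R$ for $0<\rho<1$. Since the attainable set is closed, such an $x$ is attainable whenever all of $\mathcal S_R$ is.

When $P=n$, the vectors $(e^{2\pi\mathrm iqt/n})_{0\le t<n}$ are orthogonal, so
$$\nu(x)=n\|\hat x\|_1,\qquad\text{where }\|\hat x\|_1=\sum_q\|\hat x_q\|_2. \tag{2}$$

**Fejér kernel.** The function $F_m(\theta)=|m^{-1}\sum_{s=0}^{m-1}e^{\mathrm is\theta}|^2$ is an even trigonometric polynomial of degree less than $m$. We use three elementary facts:

- (F1) $\sum_{q=0}^{P-1}F_m(\theta-2\pi q/P)=P/m$ for $P\ge m$.
- (F2) $F_m(\theta)\le(\pi/(m\theta))^2$ for $0<|\theta|\le\pi$.
- (F3) $F_m(\theta)\ge\cos^2((m-1)\theta/2)$ for $(m-1)|\theta|\le\pi$. In particular, $F_m(\theta)\ge3/4$ for $|\theta|\le1/m$.

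## B Proof of the Lower Bound (Thm. 1)

Let $4\le R\le n$ and $r=\lfloor R/4\rfloor\ge R/7$. Assume that all of $\mathcal S_R$ is attainable under a $(k,T)$-design $U$. We prove
$$T\ge10^{-5}Ne^{-271k/R} \tag{3}$$
and
$$N-T\le6000\,kN/R. \tag{4}$$
If $k/R\le1/12000$, then (4) gives $T\ge Ne^{-12000k/R}$. Otherwise the prefactor in (3) can be absorbed into the exponent. The lower bound of the theorem follows.

### B.1 Many rollouts: proof of (3)

Set
$$a=1+\lceil4(k+2)/r\rceil,\qquad \Lambda=4\cdot25^a,\qquad J=\lfloor n/(10r\Lambda)\rfloor .$$
We show that $T\ge n/(20\Lambda)$. This implies (3), because $a\le2+84k/R$.

Responses supported on the first $R$ coordinates belong to $\mathcal S_R$, and a nonzero kernel vector is not attainable. Hence $T\ge R$, which settles the case $J=0$. Assume $J\ge1$ and put $m=2J+1$.

*Step 1: a null space property.* Let $X$ be the space of real $n$-periodic sequences, with norm $\|\hat x\|_1$. Let $v\in X\cap\ker U$, and let $Q=-Q\subset\mathbb Z_n$ have at most $R$ elements. The part of $v$ with frequencies in $Q$ is attainable. Subtracting $v$ from it and using (2) gives
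$$\|\hat v_Q\|_1\le\tfrac12\|\hat v\|_1. \tag{5}$$

*Step 2: many bands at once.* Let
$$K=\{v\in X:US^sv=0\text{ for }|s|<m\}.$$
By Lemma 1, its codimension in $X$ is at most $D=T+4J(k+2)$.

Write $\theta_q=2\pi q/n$. For $1\le j\le J$, define
$$\varphi_j(q)=F_m(\theta_q-2\pi j/m)+F_m(\theta_q+2\pi j/m),\qquad \Omega_j=\{q:|\theta_q-2\pi j/m|\le1/m\}.$$
The bands $\Omega_j$ are disjoint subsets of $(0,n/2)$, each with at least $\lfloor n/(\pi m)\rfloor\ge r\Lambda$ elements. By (F1) and (F3), $\sum_j\varphi_j\le1$, and $\varphi_j\ge3/4$ on $\pm\Omega_j$.

For $v\in K$, the sequence with Fourier coefficients $\varphi_j(q)\hat v_q$ is a real combination of the shifts $S^sv$ with $|s|<m$. It therefore lies in $\ker U$.

Choose any $Q_j\subset\Omega_j$ with $|Q_j|\le2r$, and put $Q=\bigcup_j(Q_j\cup-Q_j)$. Applying (5) in each band gives
$$\tfrac34\|\hat v_Q\|_1\le\sum_j\sum_{q\in\pm Q_j}\varphi_j(q)|\hat v_q|\le\tfrac12\sum_j\sum_q\varphi_j(q)|\hat v_q|\le\tfrac12\|\hat v\|_1 .$$
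Thus $\|\hat v_Q\|_1\le2\|\hat v_{Q^c}\|_1$. For $x\in X$ with $\hat x$ supported on $Q$, and every $v\in K$, it follows that
$$\|\hat x\|_1\le\|(\hat x-\hat v)_Q\|_1+2\|\hat v_{Q^c}\|_1\le2\|\hat x-\hat v\|_1. \tag{6}$$

*Step 3: packing.* In each band, choose $r$ disjoint cells of $\Lambda$ frequencies. There are $W=rJ$ cells in total. A word in $\{1,\dots,\Lambda\}^W$ selects one frequency $q$ from each cell. Let $x$ be the sum of the corresponding sequences $\cos(\theta_qt)$, so that $\|\hat x\|_1=W$.

A Hamming ball of radius $W/2$ contains at most $2^W\Lambda^{W/2}$ words. Greedy selection therefore gives $(\Lambda/4)^{W/2}=5^{aW}$ words with pairwise Hamming distance at least $W/2$.

The difference of two selected signals has norm at least $W$ and uses at most $2r$ frequencies from each $\Omega_j$. By (6), their images in the quotient space $X/K$ are at distance at least $W/2$. All these images lie in the ball of radius $W$, so a volume comparison bounds their number by $5^D$.

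Hence $D\ge arJ$, and
$$T\ge J\big(ar-4(k+2)\big)\ge rJ\ge n/(20\Lambda).\qquad∎$$

### B.2 Few rollouts: proof of (4)

The $n$-periodic sequences fill only about half of $\mathbb R^N$, so we now use period $2n$. Identity (2) no longer applies, and the following lemma takes its place.

Let $|t|$ denote the distance to zero in $\mathbb Z_{2n}$, and fix $1\le m\le n$. For real $f,g$ on $\mathbb Z_{2n}$, set
$$\tau_f(y)=\Big(\sum_{|t|\ge y}f_t^2\Big)^{1/2},\qquad\beta(f)=\sum_{l\ge0}\tau_f(lm),$$
$$v^\omega[f,g]=\sum_{a,a'\in\mathbb Z_{2n}}f_ag_{a'}e^{\mathrm i\omega(a+a')}S^{a+a'}v .$$
The frequency $\omega$ is uniform on $\{\pi q/n:0\le q<2n\}$.

**Lemma 2.** *If $v$ is real and $2n$-periodic, with $v_t=0$ for $|t|\le m$, then*
$$\mathbb E\,\nu(v^\omega[f,g])\le9\beta(f)\beta(g)\nu(v).$$

*Proof.* Let $\mathbf H=(v_{i+j})_{i,j\in\mathbb Z_{2n}}$. Let $\Psi_f^\omega$ be the $n\times2n$ matrix with entries $f_{j-i}e^{\mathrm i\omega(j-i)}$. Then
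$$\mathcal H(v^\omega[f,g])=\Psi_f^\omega\,\mathbf H\,(\Psi_g^\omega)^\top .$$
Orthogonality of characters gives $\mathbb E\|\Psi_f^\omega x\|_2^2=\sum_j|x_j|^2\sum_{i=0}^{n-1}f_{j-i}^2$.

Suppose that a matrix $Z$ is supported on rows at distance at least $y$ from $I_0=\{0,\dots,n-1\}$ and on columns at distance at least $y'$ from $I_0$. Applying Cauchy–Schwarz to each term of its singular value decomposition gives
$$\mathbb E\|\Psi_f^\omega Z(\Psi_g^\omega)^\top\|_*\le\tau_f(y)\tau_g(y')\|Z\|_*. \tag{7}$$

We claim that any $m$ consecutive rows of $\mathbf H$ have nuclear norm at most $2\nu(v)$. Up to order, the columns of this strip are $(v_j,\dots,v_{j+m-1})^\top$ for $0\le j<2n$. They fall into three groups:

- Those with $j<n$ form the first $m$ rows of $\mathcal H(v)$.
- Those with $n\le j<2n-m$ form a submatrix of its last $m$ rows.
- The remaining columns vanish.

This proves the claim. By symmetry it also holds for consecutive columns.

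For each $l\ge0$, the indices whose distance from $I_0$ lies in $(lm,(l+1)m]$ form at most two intervals of length at most $m$. Split $\mathbf H$ into its $I_0\times I_0$ block, the row strips indexed by these intervals, and the corresponding column strips restricted to the rows $I_0$. Summing (7) over these pieces gives the bound
$$\big(\tau_f(0)\tau_g(0)+4\beta(f)\tau_g(0)+4\tau_f(0)\beta(g)\big)\nu(v)\le9\beta(f)\beta(g)\nu(v).\qquad∎$$

*Step 1: a kernel vector.* Let $\mu=n/r$ and $m=\lceil60\mu\rceil$. We show that $N-T\le14km$, which implies (4). Suppose instead that $N-T>14km$. In particular, $m<n$.

On real $2n$-periodic sequences, impose the conditions
$$US^sv=0\quad(|s|\le2m),\qquad v_t=0\quad(|t|\le m).$$
By Lemma 1, these amount to at most $T+4m(k+2)+2m+1<2n$ linear constraints. Choose a nonzero solution $v$. Since $v_N=v_{-1}=0$, we have $\nu(v)>0$.

*Step 2: a narrow-band filter.* Let $\phi_t=F_r(\pi t/n)$ and $b=\phi/\|\phi\|_2$, as functions on $\mathbb Z_{2n}$. By (F3), $\phi_t\ge3/4$ for $|t|\le\mu/\pi$, so $\|\phi\|_2^2\ge\mu/6$. By (F2), for integers $y\ge1$,
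$$\sum_{|t|\ge y}\phi_t^2\le\tfrac83\mu^4y^{-3}.$$
Consequently $\tau_b(y)\le4(\mu/y)^{3/2}$, and
$$\delta:=\sum_{l\ge1}\tau_b(lm)\le4\,\zeta(3/2)\,60^{-3/2}<1/40.$$
Let $b'=b\,1_{|t|<m}$ and $b''=b-b'$. Then $\beta(b')\le\beta(b)=1+\delta$ and $\beta(b'')\le2\delta$.

*Step 3: a response that is not attainable.* Define
$$h^\omega=\operatorname{Re}v^\omega[b,b],\qquad w^\omega=\operatorname{Re}v^\omega[b',b'].$$
The filter $b$ has $2r-1$ nonzero Fourier coefficients, so $h^\omega$ has at most $4r-2\le R$. Thus $h^\omega$ is attainable. Also $w^\omega\in\ker U$, because it is a real combination of the shifts $S^sv$ with $|s|<2m$.

Since $b$ is even, $\mathbb Eh^\omega=\sum_ab_ab_{-a}\,v=v$. Convexity gives $\mathbb E\nu(h^\omega)\ge\nu(v)$. On the other hand,
$$h^\omega-w^\omega=\operatorname{Re}\big(v^\omega[b'',b]+v^\omega[b',b'']\big).$$
Taking real parts does not increase $\nu$, so Lemma 2 gives
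$$\mathbb E\nu(h^\omega-w^\omega)\le36\,\delta(1+\delta)\nu(v)<\nu(v).$$
Hence $\nu(h^\omega-w^\omega)<\nu(h^\omega)$ for some $\omega$. This contradicts attainability. ∎

## C Proof of the Upper Bound (Thm. 1)

Call a measurement matrix *$\gamma$-flat* if $\|\mathcal H(v)\|_*^2\ge\gamma\|\mathcal H(v)\|_F^2$ for all $v$ in its kernel. Every matrix is $1$-flat.

A design that is $\gamma$-flat with $\gamma>4R$ recovers every $h$ of Hankel rank at most $R$. Indeed, Mirsky's inequality $\|Y+Z\|_*\ge\sum_i|\sigma_i(Y)-\sigma_i(Z)|$ gives, for nonzero $v\in\ker U$,
$$\nu(h+v)\ge\nu(h)+\nu(v)-2\sqrt R\,\|\mathcal H(v)\|_F>\nu(h).$$

We use the Kashin–Garnaev–Gluskin theorem [14]. It states that for $1\le k\le D$, there is a subspace of $\mathbb R^D$ of codimension at most $k$ on which
$$\|x\|_1^2\ge\frac{c\,k}{\log(eD/k)}\|x\|_2^2,$$
where $c>0$ is an absolute constant.

**Lemma 3.** *For $1\le k\le M$, there is a matrix $G\in\mathbb R^{k\times(2M-1)}$ that is $c'k/\log(eM/k)$-flat for $\mathcal H_M$, where $c'>0$ is absolute.*

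*Proof.* Number the rows and columns of $\mathcal H_M(w)$ by $1,\dots,M$. Let $\mathcal I$ consist of the nonempty intervals $[2^{l-2},2^{l+1})\cap\{1,\dots,M\}$, $l\ge1$, together with their reflections under $i\mapsto M+1-i$. Each index lies in at most six of them.

For $I\in\mathcal I$ and $0\le q<2|I|$, let $f_{I,q}=|I|^{-1/2}(e^{\mathrm i\pi qt/|I|}1_{t\in I})_t$, and define
$$(\Phi w)_{I,q}=f_{I,q}^\top\mathcal H_M(w)f_{I,q}.$$
We have $\sum_{I,q}|f_{I,q}^\top x|^2\le12\|x\|_2^2$. Cauchy–Schwarz and the singular value decomposition then give
$$\|\Phi w\|_1\le12\|\mathcal H_M(w)\|_*.$$

Let $n_I(s)$ count the pairs in $I\times I$ with sum $s$. By Parseval,
$$\|\Phi w\|_2^2=\sum_s w_{s-2}^2\sum_{I\in\mathcal I}\frac{2n_I(s)^2}{|I|}.$$
For $2\le s\le M+1$, take the interval $I$ with $2^l\le s<2^{l+1}$. It contains all integers in $[s/4,3s/4]$. Hence $n_I(s)\ge s/3$, while $|I|\le2s$. The inner sum is therefore at least $s/9$, and $w_{s-2}$ occurs $s-1$ times in $\mathcal H_M(w)$. The reflected intervals handle $s>M+1$. Thus
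$$\|\Phi w\|_2^2\ge\tfrac19\|\mathcal H_M(w)\|_F^2.$$

Separating real and imaginary parts makes $\Phi$ a map into $\mathbb R^{24M}$ and increases the $\ell_1$ norm by a factor of at most $\sqrt2$. Choose $G$ whose kernel is the preimage of the Kashin–Garnaev–Gluskin subspace. ∎

The next lemma turns each row of $G$ into a long rollout.

**Lemma 4.** *There is an absolute $c_0\in(0,1]$ such that, whenever $\kappa\ge2$ and $k\kappa\le n$, some $(k,4n/\kappa)$-design is $(c_0k/\log\kappa)$-flat.*

*Proof.* Set
$$L=\lfloor n/(k\kappa)\rfloor,\qquad M=\lfloor n/L\rfloor,\qquad L'=n-(M-1)L.$$
Then $k\le M\le2k\kappa$ and $L\le L'<2L$. Take $G$ from Lemma 3.

In rollout $i$, put $u_{N-1-sL}=G_{i,s}$ for $0\le s\le2M-2$, and set all other inputs to zero. Record $2L'-1$ samples. The total number of samples is at most $4kL\le4n/\kappa$. This design measures $Gv^{(j)}$ for $0\le j\le2L'-2$, where $v^{(j)}=(v_{j+sL})_{0\le s\le2M-2}$.

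The sets $I_a=\{a,a+L,\dots,a+(M-1)L\}$, $0\le a<L'$, cover each element of $\{0,\dots,n-1\}$ once or twice. The $I_a\times I_b$ submatrix of $\mathcal H(v)$ is $\mathcal H_M(v^{(a+b)})$.

The function $Z\mapsto(\sum_{a,b}\|Z_{I_a\times I_b}\|_*^2)^{1/2}$ is a norm. It is at most $2\|Z\|_*$ on rank-one matrices, and hence on all matrices. For $v$ in the kernel of the design, we obtain
$$4\nu(v)^2\ge\sum_{a,b}\|\mathcal H_M(v^{(a+b)})\|_*^2\ge\frac{c'k}{\log(2e\kappa)}\sum_{a,b}\|\mathcal H_M(v^{(a+b)})\|_F^2\ge\frac{c'k}{\log(2e\kappa)}\|\mathcal H(v)\|_F^2 .$$
Since $\kappa\ge2$, the lemma follows. ∎

Now let $x=k/R\le\log(N/R)$, and let $x_0$ be a sufficiently large absolute constant.

**Case 1: $x\ge x_0$.** Take $\kappa=e^{c_0x/5}\ge2$. Then
$$k\kappa=Rxe^{c_0x/5}\le Re^x/2\le n.$$
Lemma 4 gives a $5R$-flat design with at most $4Ne^{-c_0x/5}\le Ne^{-c_0x/10}$ samples.

**Case 2: $x<x_0$.** Let $c_1=\min(1/x_0,c_0/200)$ and $n_0=\lfloor c_1kn/R\rfloor$. If $c_*\le c_1/8$, then $8k\le n_0\le n$ and $n_0\ge c_1kn/(2R)$.

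Use one rollout with an $N$-periodic impulse train, so that $y_j(v)=v_{(t_0+j)\bmod N}$. The entries $v_t$ with $|t-(n-1)|>n_0/2$ are cyclically consecutive. This rollout can therefore read all of them with at most $N-n_0$ samples.

Apply the other $k-1$ rollouts to the central window $w=(v_{n-n_0},\dots,v_{n+n_0-2})$, padding their inputs with zeros. Choose them by Lemma 4 with Hankel size $n_0$ and $\kappa=8$. They use at most $n_0/2$ samples and are $(c_0k/5)$-flat for $\mathcal H_{n_0}$. For $k=1$, the empty design has these properties.

Let $v$ lie in the kernel of the combined design. Along its main antidiagonal, $\mathcal H(v)$ contains $\lfloor n/n_0\rfloor$ copies of $\mathcal H_{n_0}(w)$ with disjoint rows and columns. Each nonzero entry of $v$ occurs at least $n_0/2$ times in $\mathcal H_{n_0}(w)$ and at most $n$ times in $\mathcal H(v)$. Therefore
$$\nu(v)^2\ge\Big(\frac n{2n_0}\Big)^2\,\frac{c_0k}5\,\frac{n_0}{2n}\,\|\mathcal H(v)\|_F^2\ge5R\,\|\mathcal H(v)\|_F^2 .$$
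The number of samples is at most $N-n_0/2\le Ne^{-c_1k/(8R)}$.

Taking $c_*=c_1/8$ covers both cases. ∎

## D Proof of the Lower Bound for Random Inputs (Thm. 2)

Set
$$r=\lceil16(k+2p)/p\rceil\le17(k+2p)/p,\qquad g=\lfloor R/(2r)\rfloor.$$
If $g=0$, the claimed bound exceeds one. Assume $g\ge1$, so that $r\le n/4$.

Choose $J=\lfloor(n-1)/(2r)\rfloor$ disjoint bands $\Omega_j\subset(0,n/2)$, each consisting of $r$ consecutive integers. Then $J\ge g$ and $Jr\ge n/4$. Let the vectors $\xi_q$ be independent and uniform on $\{\pm e_1,\dots,\pm e_p\}$. With $\theta_q=2\pi q/n$, define
$$h^j_t=\sum_{q\in\Omega_j}2\cos(\theta_qt)\,\xi_q .$$
Fix a design $U$, and let $\epsilon_j$ be the probability over $\xi$ that $h^j$ is attainable.

*Step 1: the average of the $\epsilon_j$ is at most $1/2$.* Work in the space of complex $n$-periodic sequences with inner product $\sum_q\langle\hat x_q,\hat x'_q\rangle$. Let $E$ be the orthogonal complement of $\ker U$ in this space. Put $m=\lceil n/(2r)\rceil$, and let $\Pi$ be the orthogonal projection onto $\sum_{s=0}^{m-1}S^{-s}E$. By Lemma 1,
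$$\operatorname{rank}\Pi\le D:=T+(k+2p)\,n/(2r).$$
Let $\pi_q$ be the trace of the diagonal block of $\Pi$ at frequency $q$. The range of $\Pi$ is closed under conjugation, so $\pi_q=\pi_{-q}$. Hence $\sum_{0<q<n/2}\pi_q\le D/2$.

Let $\bar\theta$ be the central frequency of $\Omega_j$, and put
$$\alpha_q=\frac1m\sum_{s=0}^{m-1}e^{\mathrm is(\bar\theta-\theta_q)}.$$
By (F1) and (F3), $\sum_q|\alpha_q|^2=n/m\le2r$, and $|\alpha_q|^2\ge1/2$ on $\Omega_j$. Define $\psi$ by $\hat\psi_q=(\alpha_q/|\alpha_q|)\xi_q$ on $\Omega_j$, and $\hat\psi_q=0$ elsewhere.

Suppose that $h^j$ is attainable. By (2), it minimizes $\|\hat x\|_1$ among real $n$-periodic sequences with the same measurements. The subgradient condition gives $w\in E$ with $\hat w_q=\xi_q$ on $\Omega_j$ and $\|\hat w_q\|_2\le1$ for all $q$.

The sequence $w'=m^{-1}\sum_{s=0}^{m-1}e^{\mathrm is\bar\theta}S^{-s}w$ lies in the range of $\Pi$ and has coefficients $\alpha_q\hat w_q$. Thus $\|w'\|^2\le2r$ and $\langle w',\psi\rangle\ge r/\sqrt2$, which force $\|\Pi\psi\|^2\ge r/4$.

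Unconditionally, $\mathbb E\|\Pi\psi\|^2=p^{-1}\sum_{q\in\Omega_j}\pi_q$. Markov's inequality therefore yields
$$\frac1J\sum_j\epsilon_j\le\frac{2D}{pJr}\le\frac{8T}{pn}+\frac{4(k+2p)}{pr}\le\frac12 .$$

*Step 2: several bands.* Choose a uniformly random set $\mathcal J$ of $g$ bands, and let $h=\sum_{j\in\mathcal J}h^j$. This sequence has at most $R$ frequencies, and $\nu(h)=\sum_{j\in\mathcal J}\nu(h^j)$ by (2).

A kernel vector that decreases some $\nu(h^j)$ also decreases $\nu(h)$, by the triangle inequality. So $h$ is attainable only if all its summands are. Independence and Maclaurin's inequality give
$$\mathbb P(h\text{ is attainable})\le\binom Jg^{-1}\sum_{|\mathcal J|=g}\ \prod_{j\in\mathcal J}\epsilon_j\le2^{-g}.$$

This holds for every $U$. By Fubini's theorem, some fixed $h$ is attainable with probability at most $2^{-g}$ over the random design.

For each $U$, the attainable set is closed. Hence, as $\rho\uparrow1$, the probability that $(\rho^th_t)\in\mathcal S_R$ is attainable has limit superior at most $2^{-g}$. Since $g>pR/(34(k+2p))-1$ strictly, a fixed $\rho<1$ gives the claim. ∎

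## E Proof of the Minimax Lower Bound (Thm. 3)

Let $r=6kd$, so that $R/4\le r\le R/2$. Split the rollouts into at most $2k$ shorter rollouts, each with at most $\lceil T/k\rceil$ samples. This does not change $U$.

*Step 1: smooth envelopes.* Let $\mathcal F$ consist of the sequences
$$f_t=\sum_{q=0}^{r-1}c_qe^{2\pi\mathrm iqt/N}\quad(0\le t<N),\qquad f_0=\dots=f_{d-1}=0,$$
extended by zero to $\mathbb Z$. Its dimension is between $r-d$ and $r$.

Put $\Delta=S-I$. Because of the $d$ initial zeros, $\Delta^df$ vanishes outside $\{0,\dots,N-1\}$ and agrees on that set with the $d$-th cyclic difference. Parseval gives
$$\|\Delta^df\|_2\le(2\pi r/N)^d\|f\|_2.$$
Newton's formula reads
$$S^j=\sum_{a<d}\binom ja\Delta^a+Q_j(S)\Delta^d,\qquad Q_j(S)=\sum_{i=0}^{j-d}\binom{j-1-i}{d-1}S^i. \tag{8}$$
The coefficients of $Q_j$ are nonnegative and sum to $\binom jd$. For $j\le T/k$, we have $\binom jd\le(eT/(kd))^d$, and so
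$$\|Q_j(S)\Delta^df\|_2\le\eta\|f\|_2,\qquad\eta:=(103\,T/N)^d. \tag{9}$$

*Step 2: the measurements have nearly low rank.* Let $(M_\omega f)_t=e^{\mathrm i\omega t}f_t$, and extend each input by zero. Then
$$y_j(M_\omega f)=e^{\mathrm i\omega j}\sum_su_{N-1-s}\,e^{\mathrm i\omega s}(S^jf)_s .$$
Substitute (8). The first sum contributes a map of rank at most $d$ per rollout. Thus, on $\mathcal F$, the map $UM_\omega$ is the sum of a map of rank at most $2kd$ and a remainder $E_\omega$.

Average over $\omega$ uniform on $[0,2\pi)$ and over the inputs. By Parseval and (9), each coordinate of $E_\omega f$ has mean square at most $\eta^2\|f\|_2^2$. Summing over an orthonormal basis of $\mathcal F$, we find a fixed $\omega$ with
$$\mathbb E_U\|E_\omega\|_F^2\le Tr\eta^2 .$$
The kernel of the low-rank part has dimension at least $r-d-2kd\ge r/2$. So for every $U$, there are orthonormal vectors $x_1,\dots,x_{r/2}\in M_\omega\mathcal F$ with
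$$\sum_i\|Ux_i\|_2^2\le\|E_\omega\|_F^2. \tag{10}$$

*Step 3: Bayes risk.* Let $V_\rho\subset\mathbb R^N$ be the real span of the real and imaginary parts of $\rho^te^{\mathrm i(\omega+2\pi q/N)t}$ for $0\le q<r$. For $0<\rho<1$, we have $V_\rho\subset\mathcal S_R$.

Give $h$ the prior $\mathcal N(0,\tau^2I)$ on $V_\rho$. The Bayes risk is
$$\mathbb E\operatorname{tr}(\tau^{-2}I+\sigma^{-2}\Gamma_\rho)^{-1},$$
where $\Gamma_\rho$ is the compression of $U^\top U$ to $V_\rho$. This quantity bounds the minimax risk from below. By bounded convergence, the bound remains valid at $\rho=1$.

The complexification of $V_1$ contains the vectors $x_i$. For positive definite $Y$,
$$\operatorname{tr}Y^{-1}\ge\sum_i\frac1{x_i^*Yx_i}\ge\frac{(r/2)^2}{\sum_ix_i^*Yx_i}.$$
By (10) and Jensen's inequality, the minimax risk is at least
$$\frac{(r/2)^2}{\tau^{-2}r/2+\sigma^{-2}Tr\eta^2}.$$
Letting $\tau\to\infty$ gives $\sigma^2r/(4T\eta^2)\ge\sigma^2R/(16T\eta^2)$, as claimed. ∎
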